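# Less Effort, Same Gain: A Short Proof of the Sample Complexity Bound for Identifying Linear Systems from a Finite Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the identification of a linear dynamical system among finitely many candidates from one trajectory. Chatzikiriakos, Jamieson and Iannelli showed that a sequential likelihood test finds the true system once the accumulated persistency of excitation (PE) exceeds a multiple of $\log(N/\delta)$. We give a short, self-contained proof of this theorem with a smaller constant. Within an epoch, the residuals of a wrong model are a volume-preserving affine image of the noise. One scalar Gaussian integral therefore bounds the expected square root of the likelihood ratio, and Markov's inequality finishes the proof. No concentration theorem, maximal inequality or tuning parameter is needed. A further short calculation covers non-Gaussian and feedback inputs under a variance condition, which cannot be omitted.

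## 1 Introduction

In fault detection and model validation, a learner often knows a short list of possible dynamics and has to decide which one produces the data. Since experiments are costly, one wants to know how the duration of this task depends on the input. For Gaussian excitations, finite-sample answers were given by Chatzikiriakos and Iannelli (2024) and Muehlebach et al. (2025). Appendix A discusses further literature.

Chatzikiriakos, Jamieson and Iannelli (2025), henceforth CJI, separated the choice of the input from the statistical analysis. Their central result (Theorem 3.5, stated in full as Theorem E.1) converts PE coefficients into a bound on the stopping time of a sequential test. Their upper bounds for random, oracle and actively designed inputs are all derived from it. Its proof builds a supermartingale from several layers of concentration estimates. This leads to two questions:

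- Q1) Can the theorem be proved by a direct calculation, with no loss in the constant?
- Q2) For which non-Gaussian inputs does it hold?

Our contributions are as follows:

1. We prove the full version of the theorem from one elementary lemma. The threshold $(16+2048\tau\lambda)\log(N/\delta)$ improves to $(16+15\tau\lambda)\log(N/\delta)$, where $\tau$ is the epoch length and $\lambda$ is the variance parameter of CJI.
2. The explicit constant and the proof in CJI concern inputs that are deterministic plus Gaussian in each epoch. We also prove the theorem for arbitrary causal inputs under a variance bound, and show that PE alone is not enough.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|v\|_M^2=v^\top Mv$. Matrix square roots are symmetric. The set $\{1,\dots,N\}$ is denoted by $[1,N]$.

## 2 Preliminaries

The data come from the system

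$$x(t+1)=A_*x(t)+B_*u(t)+w(t),\qquad w(t)\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Sigma_w),\tag{1}$$

with a fixed initial state and known $\Sigma_w\succ0$. No stability is assumed. The learner knows a set $\mathcal S=\{\theta_0,\dots,\theta_N\}$ of candidates $\theta_i=(A_i,B_i)$, labeled so that $\theta_0=\theta_*=(A_*,B_*)$.

The input follows a causal rule: $u(t)$ is a function of $x(0),\dots,x(t)$ and of the learner's random draws so far, which are independent of the noise. The rule may be tuned to $\theta_*$, as an oracle input is. We write $\mathbb P_{\theta_i}$ for the law obtained when this same rule drives $\theta_i$, and $\mathbb P=\mathbb P_{\theta_*}$. For the analysis, the trajectory continues after the learner stops.

Epoch $j\ge1$ consists of the times $I_j=\{(j-1)\tau,\dots,j\tau-1\}$. We denote by $\mathbb E_j$ and $\operatorname{Var}_j$ the mean and variance conditional on everything observed or drawn when epoch $j$ begins. Inputs are assumed to have finite conditional second moments. Each candidate is scored by

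$$\varepsilon_{\theta_i}(t)=\sum_{s=0}^{t-1}\|x(s+1)-A_ix(s)-B_iu(s)\|^2_{\Sigma_w^{-1}}.$$

> **Algorithm 1** (the sequential test of CJI). Fix $\delta\in(0,1)$. For $k=1,2,\dots$, collect the data of epoch $k$. Stop and return $\hat\theta\in\mathcal S$ if
> $$\varepsilon_\theta(k\tau)-\varepsilon_{\hat\theta}(k\tau)>2\log(N/\delta)\quad\text{for all }\theta\in\mathcal S\setminus\{\hat\theta\}.$$

With $\Delta A_i=A_*-A_i$ and $\Delta B_i=B_*-B_i$, define the whitened noise and model mismatch

$$\xi(t)=\Sigma_w^{-1/2}w(t),\qquad z_i(t)=\Sigma_w^{-1/2}\big(\Delta A_ix(t)+\Delta B_iu(t)\big).$$

Put $V_{ij}=\sum_{t\in I_j}\|z_i(t)\|^2$. This is the quantity $\tilde\varepsilon_{\theta_i}$ of CJI over epoch $j$. The whitened residual of $\theta_i$ is $\xi(t)+z_i(t)$, so epoch $j$ changes the score gap $\varepsilon_{\theta_i}-\varepsilon_{\theta_*}$ by

$$D_{ij}=\sum_{t\in I_j}\big(\|\xi(t)+z_i(t)\|^2-\|\xi(t)\|^2\big)=V_{ij}+2\sum_{t\in I_j}\xi(t)^\top z_i(t).\tag{2}$$

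Since $\xi(t)$ is centered and independent of everything that precedes it, including $z_i(t)$, we have $\mathbb E_j[D_{ij}]=\mathbb E_j[V_{ij}]$.

**Definition 1 (PE).** The input is PE with deterministic levels $\mu_j>0$ if $\mathbb E_j[V_{ij}]\ge\mu_j$ almost surely for all $i\in[1,N]$ and $j\ge1$.

Definition 2 of CJI imposes this bound for every state at which an epoch may start. In terms of their coefficients and input power $\gamma_u^2$,

$$\mu_j=\tau\big(c_{u_j}(\tau)\gamma_u^2+c_w(\tau)\big).\tag{3}$$

## 3 Does one inequality per epoch suffice?

PE says that the score gap grows in expectation. To bound the stopping time, we only need to turn this into

$$\mathbb E_j\big[e^{-D_{ij}/4}\big]\le e^{-\mu_j/(4b)}\qquad\text{for all }i\in[1,N],\ j\ge1,\tag{4}$$

for some constant $b$. The left side is the Bhattacharyya coefficient between the laws of the epoch under $\theta_*$ and $\theta_i$, while $\frac12\mathbb E_j[D_{ij}]$ is their Kullback–Leibler (KL) divergence. Our proofs compare these two quantities directly.

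### 3.1 Gaussian excitations

We begin with the inputs for which the constant of CJI is defined (see their Proposition E.2).

**Assumption 1.** In each epoch, $u(t)=u_{\mathrm d}(t)+\Sigma_u^{1/2}\zeta(t)$, where the $\zeta(t)$ are fresh independent standard Gaussian vectors. The sequence $u_{\mathrm d}$ and the matrix $\Sigma_u\succeq0$ are fixed when the epoch begins and may depend on the past.

For such inputs, the conditional covariance of $\Delta A_ix(t)+\Delta B_iu(t)$ at $r$ steps into an epoch is

$$\Sigma_{\Delta_i}(r)=\Delta A_i\sum_{s=0}^{r-1}A_*^s\big(B_*\Sigma_uB_*^\top+\Sigma_w\big)(A_*^s)^\top\Delta A_i^\top+\Delta B_i\Sigma_u\Delta B_i^\top,\tag{5}$$

which is nondecreasing in $r$. Let $\lambda$ be a constant such that $\|\Sigma_w^{-1/2}\Sigma_{\Delta_i}(\tau)\Sigma_w^{-1/2}\|\le\lambda$ for all $i$ and all epochs.

**Theorem 3.1.** *For every causal input, Algorithm 1 returns a wrong system with probability at most $\delta$. Suppose further that the input is PE and satisfies Assumption 1, and let $b=1+(1+\sqrt{\tau\lambda})^2$. Then, with probability at least $1-\delta$, the algorithm has stopped by the first epoch $k$ for which*

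$$\sum_{j=1}^k\mu_j\ge6b\log(N/\delta).\tag{6}$$

Appendix B contains the complete proof. By (3), condition (6) reads

$$kc_w(\tau)+\sum_{j=1}^kc_{u_j}(\tau)\gamma_u^2\ge c'\log(N/\delta),\qquad c'=6b/\tau,$$

which is the form of Theorem 3.5 of CJI. Their Theorem E.1 has $8\big(2+\frac1{2\eta}\big)$ in place of $6b$, where $\eta\tau\le1/(512\lambda)$. Since $12\sqrt{\tau\lambda}\le4+9\tau\lambda$,

$$6b=12+12\sqrt{\tau\lambda}+6\tau\lambda\le16+15\tau\lambda\le16+2048\tau\lambda\le8\Big(2+\frac1{2\eta}\Big).$$

Hence Theorem 3.1 implies their bound for every admissible $\eta$.

**Remark 3.1.** We read Theorem E.1 of CJI as its proof uses it. The term printed as $2a$ is $2$, the coefficient $c_w$ is counted in every epoch, and the condition on $\eta$ holds for all $i$. The matrix $\Sigma_{\Delta_i}$ is the conditional covariance (5); in their printed formula the powers of $A_*$ are shifted by one.

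### 3.2 General excitations

Theorem 3.5 of CJI is worded for any PE input, with an unspecified constant that depends on the variance of $V_{ij}$. The next result proves it in this generality. It allows non-Gaussian inputs, random mixtures of designs, and feedback within an epoch.

**Theorem 3.2.** *Let a causal input be PE with levels $\mu_j\le\bar\mu$. Suppose that $\operatorname{Var}_j[V_{ij}]\le\kappa\,(\mathbb E_j[V_{ij}])^2$ almost surely for all $i$ and $j$. Then the conclusions of Theorem 3.1 hold with $b=6+(1+\kappa)\bar\mu$.*

The proof is in Appendix C. In the setting of CJI a finite $\bar\mu$ always exists, because their PE bound must also hold from the zero state with input power $\gamma_u^2$. The variance condition, on the other hand, cannot be omitted.

**Example 3.1.** Take a scalar system with $\tau=N=1$, $\Sigma_w=1$, $\theta_*=(0,1)$ and $\theta_1=(0,0)$. Let $p_t=2^{-t-2}$. Choose the inputs independently, with $u(t)=\pm p_t^{-1/2}$ with probability $p_t/2$ each and $u(t)=0$ otherwise. This input has unit power and is PE with $\mu_j=1$. With probability at least $1-\sum_{t\ge0}p_t=\frac12$, however, it vanishes forever. The two scores then coincide and the test never stops.

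For Gaussian inputs one can always take $\kappa=2$. This gives a bound that does not involve $\lambda$, which can be exponentially large in $\tau$ for unstable systems.

**Corollary 3.3.** *Let the input satisfy Assumption 1 and be PE with constant level $\mu$. With probability at least $1-\delta$, Algorithm 1 stops within $\lceil(18+36/\mu)\log(N/\delta)\rceil$ epochs.*

## 4 Comparison with the original proof

CJI treat the two terms on the right of (2) separately. They split an epoch into single steps by Hölder's inequality and integrate out the cross term (their Lemma E.3). They then control $\|z_i(t)\|^2$ by a sub-exponential estimate (Proposition E.4), which draws on Gaussian concentration for Lipschitz functions and on a result about squares of sub-Gaussian variables. Three restrictions on $\eta$ produce a supermartingale (Proposition E.2), to which a maximal inequality is applied.

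We keep $D_{ij}$ as a difference of two squared norms and integrate it exactly over the whole epoch. Lemma B.1 then replaces all three intermediate results and the theorems they cite. It also handles the conditional mean exactly. This matters because the two-sided estimate in Proposition E.4 cannot hold uniformly in the mean: for $z\sim\mathcal N(m,1)$, the variance of $z^2$ is $2+4m^2$.

## 5 Conclusion

The PE-based sample complexity bound follows from Markov's inequality and a comparison of two divergences on a single epoch. The direct argument improves the constant and extends to general causal inputs under a variance bound. As in the original theorem, the PE levels are a hypothesis. Their computation for particular designs and the lower bounds of CJI are separate results, which we have not revisited.

## A Related Works

**Finite Sample System Identification:** The algorithm and the theorem we reprove are due to CJI, whose PE condition is related to an assumption of Muehlebach et al. (2025). Chatzikiriakos and Iannelli (2024) treat i.i.d. Gaussian inputs by a small-ball argument. Ziemann (2022) multiplies blockwise Gaussian Laplace transforms to control empirical covariances.

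Two works are closest to our method. Ziemann (2024) analyzes maximum likelihood for autoregressions through the Hellinger distance, and the unit triangular map from noise to residuals already appears there. That result is an error bound in expectation, without inputs or stopping, and it uses a cited estimate of the total variation distance between Gaussians. Chatzikiriakos and Iannelli (2026) write the score gap of the entire trajectory as a centered Gaussian quadratic form and diagonalize it. They allow misspecification, but require i.i.d. centered Gaussian inputs, and their constant deteriorates with the horizon for unstable systems. Neither result gives Theorem 3.1.

**Sequential Testing and Divergence Inequalities:** Our correctness step is the classical change of measure of Wald (1945); see Armitage (1950) for several hypotheses. Bounding a stopping time through a fractional moment of the likelihood ratio is standard in sequential design (Chernoff, 1959; Nitinawarat et al., 2013). The Gaussian Bhattacharyya formula is also classical (Kailath, 1967) and has been used for input design (Blackmore and Williams, 2006).

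Xu and Zhang (2026, Lemma C.2) compare Gaussian Bhattacharyya and KL divergences by diagonalization, with a constant defined through a scalar minimization. Lemma B.1 is a comparison of the same kind with an explicit constant. Appendix C is an elementary instance of bounding the KL divergence by the Hellinger distance under a moment condition (cf. Wong and Shen, 1995; Kaji, 2026). Our contribution is to apply such comparisons epoch by epoch, which yields the whole theorem. The proofs below do not rely on any of these references.

## B Proofs for Gaussian excitations

### B.1 Proof of Theorem 3.1

Write $\ell=\log(N/\delta)$ and

$$\Lambda_i(k)=\varepsilon_{\theta_i}(k\tau)-\varepsilon_{\theta_*}(k\tau)=\sum_{j=1}^kD_{ij}.$$

**Correctness:** On the data of the first $k$ epochs, $d\mathbb P/d\mathbb P_{\theta_i}=e^{\Lambda_i(k)/2}$. Indeed, the input rule is the same under both laws, so only the Gaussian transition densities differ.

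For $i\in[1,N]$, let $\mathcal E_{ik}$ be the event that the algorithm stops at epoch $k$ and returns $\theta_i$. On this event $\Lambda_i(k)<-2\ell$, so $\mathbb P[\mathcal E_{ik}]\le e^{-\ell}\,\mathbb P_{\theta_i}[\mathcal E_{ik}]$. Since the events are disjoint, the probability of a wrong output is

$$\sum_{i=1}^N\sum_{k\ge1}\mathbb P[\mathcal E_{ik}]\le Ne^{-\ell}=\delta.$$

**Stopping Time:** Assume (4) for the moment, and let $k$ satisfy (6). If the algorithm has not stopped by epoch $k$, then $\Lambda_i(k)\le2\ell$ for some $i\in[1,N]$. Markov's inequality and successive conditioning on the epochs give

$$\mathbb P[\Lambda_i(k)\le2\ell]\le e^{\ell/2}\,\mathbb E\big[e^{-\Lambda_i(k)/4}\big]\le\exp\Big(\frac\ell2-\frac1{4b}\sum_{j=1}^k\mu_j\Big)\le e^{-\ell}=\frac\delta N.$$

Summing over $i$ proves the stopping time bound.

**Epoch Inequality:** It remains to prove (4). Fix $i$ and $j$, and condition on the start of epoch $j$. Stack the pairs $(\zeta(t),\xi(t))$, $t\in I_j$, in chronological order into a standard Gaussian vector $g$. Stack the pairs $(0,z_i(t))$ in the same way into a vector $Z$.

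By (1) and Assumption 1, $z_i(t)$ is an affine function of the coordinates of $g$ that precede $\xi(t)$. Hence $Z=m+Kg$ with $K$ strictly lower triangular, and (2) becomes

$$D_{ij}=\|m+(I+K)g\|^2-\|g\|^2,\qquad\det(I+K)=1.$$

Let $K_t$ be the block row of $K$ belonging to $z_i(t)$. Then $K_tK_t^\top$ is the conditional covariance of $z_i(t)$, so $\|K_t\|^2\le\lambda$ by (5). Therefore $\|K\|^2\le\sum_t\|K_t\|^2\le\tau\lambda$, which gives $1+\|I+K\|^2\le b$. Since $\mathbb E_j[D_{ij}]\ge\mu_j$, Lemma B.1 with $T=I+K$ yields (4). ∎

### B.2 The intermediate result

**Lemma B.1.** *Let $g$ be a standard Gaussian vector, $m$ a fixed vector, and $T$ a square matrix with $\det T=1$. Then $D=\|m+Tg\|^2-\|g\|^2$ satisfies*

$$-4\log\mathbb E\big[e^{-D/4}\big]\ge\frac{\mathbb E[D]}{1+\|T\|^2}.$$

*Proof.* By the singular value decomposition and the rotation invariance of $g$, we may assume $T=\operatorname{diag}(\sqrt{v_n})$ with $\sum_n\log v_n=0$. In particular, $\|T\|^2=\max_nv_n\ge1$. The coordinates are now independent. Completing the square shows that coordinate $n$ contributes to $\mathbb E[e^{-D/4}]$ the factor

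$$\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-[(m_n+\sqrt{v_n}\,y)^2+y^2]/4}\,dy=\sqrt{\frac2{1+v_n}}\,\exp\Big(-\frac{m_n^2}{4(1+v_n)}\Big).$$

Subtracting the vanishing sum $\sum_n\log v_n$ in both of the following lines, we obtain

$$
\begin{aligned}
\mathbb E[D]&=\sum_n\big(m_n^2+v_n-1-\log v_n\big)&&=\sum_n\Big(m_n^2+\int_1^{v_n}\frac{s-1}s\,ds\Big),\\
-4\log\mathbb E\big[e^{-D/4}\big]&=\sum_n\Big(\frac{m_n^2}{1+v_n}+2\log\frac{1+v_n}2-\log v_n\Big)&&=\sum_n\Big(\frac{m_n^2}{1+v_n}+\int_1^{v_n}\frac1{1+s}\cdot\frac{s-1}s\,ds\Big).
\end{aligned}
$$

The weight $\frac{s-1}s\,ds$ is nonnegative along the path from $1$ to $v_n$, because for $v_n<1$ both the integrand and the orientation are negative. The second line differs from the first only by the factors $1/(1+v_n)$ and $1/(1+s)$. Each of these is at least $1/(1+\|T\|^2)$. ∎

## C Proofs for general excitations

### C.1 Proof of Theorem 3.2

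The correctness and stopping time steps of Appendix B.1 do not use Assumption 1, so it suffices to verify (4). Fix $i$ and $j$, write $D=D_{ij}$ and $V=V_{ij}$, and put

$$\nu=\mathbb E_j[D]=\mathbb E_j[V]\ge\mu_j,\qquad h=1-\mathbb E_j\big[e^{-D/4}\big].$$

The variable $e^{-D/2}$ is the likelihood ratio of the epoch and has conditional mean one. Thus $\mathbb E_j[(1-e^{-D/4})^2]=2h$.

The inequality $1+y\le e^y$ is equivalent to $y\le(1-e^{-y})+y(1-e^{-y})$. We set $y=D/4$, take expectations, and apply the Cauchy–Schwarz and AM–GM inequalities:

$$\nu\le4h+\sqrt{2h\,\mathbb E_j[D^2]}\le4h+\frac\nu2+\frac{h\,\mathbb E_j[D^2]}\nu.$$

The terms $\xi(t)^\top z_i(t)$ in (2) are conditionally orthogonal, and their second moments sum to $\nu$. Hence

$$\mathbb E_j[D^2]\le2\,\mathbb E_j[V^2]+8\nu\le2(1+\kappa)\nu^2+8\nu.$$

Combining the last two displays and using $\nu\ge\mu_j$ gives

$$h\ge\frac{\nu}{4\big(6+(1+\kappa)\nu\big)}\ge\frac{\mu_j}{4\big(6+(1+\kappa)\mu_j\big)}\ge\frac{\mu_j}{4b}.$$

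Now (4) follows from $1-h\le e^{-h}$. ∎

### C.2 Proof of Corollary 3.3

Conditionally on the start of the epoch, $V_{ij}=\|Z\|^2$ for a Gaussian vector $Z\sim\mathcal N(m,C)$. Therefore

$$\operatorname{Var}_j[V_{ij}]=2\operatorname{tr}(C^2)+4m^\top Cm\le2\big(\operatorname{tr}C+\|m\|^2\big)^2=2\big(\mathbb E_j[V_{ij}]\big)^2.$$

Theorem 3.2 applies with $\kappa=2$ and $b=6+3\mu$, and (6) becomes $k\ge(18+36/\mu)\log(N/\delta)$. ∎
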